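\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\ts}{^T}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Error Bound for Fixed-Accuracy\\ Block Bidiagonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Hallman's accuracy theorem for randUBV, an algorithm that approximates a matrix $\mat{A}$ by $\mat{UBV}\ts$ and estimates the squared error by $\|\mat{A}\|_F^2-\|\mat{B}\|_F^2$. After one block of the bidiagonal factor is doubled, the estimate and the true error differ only by a deflation term and by the effect of $\mat{U}$ on a single inner product. The resulting bound is two-sided and has a slightly smaller deflation term. We also examine two norm inequalities that the original proof uses implicitly. Deriving them from the recurrence shows that, in the absence of rounding, the estimate is exact for every deflation tolerance, even when adjacent blocks of $\mat{U}$ are far from orthogonal.
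\end{abstract}

\section{Introduction}
This paper concerns the stopping criterion of a method for \emph{fixed-accuracy} low-rank approximation. Such a method enlarges an approximation to $\mat{A}\in\R^{m\times n}$ until the error falls below a tolerance, so it needs a cheap way to track that error. Yu, Gu, and Li \cite{yu2018} use the identity $\|\mat{A}-\mat{QB}\|_F^2=\|\mat{A}\|_F^2-\|\mat{B}\|_F^2$, valid when $\mat{Q}\ts\mat{Q}=\mat{I}$ and $\mat{B}=\mat{Q}\ts\mat{A}$. Simon and Zha \cite{simon2000} had earlier used a recurrence of the same kind for single-vector Lanczos bidiagonalization, and had proposed reorthogonalizing only one of the two Lanczos bases.

Hallman's algorithm \texttt{randUBV} \cite{hallman2021} brings these ideas to the block process of Golub, Luk, and Overton \cite{golub1981}. After $k$ iterations, its squared error and its estimate of that error are
\begin{equation}\label{eqn:errors}
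E_\star=\|\mat{A}-\mat{U}_{(k)}\mat{B}_k\mat{V}_{(k+1)}\ts\|_F^2
\quad\text{and}\quad
E=\|\mat{A}\|_F^2-\|\mat{B}_k\|_F^2 .
\end{equation}
Although the left basis is never reorthogonalized, the main theorem of that paper \cite[Thm.~4.3]{hallman2021} states that
\begin{equation}\label{eqn:hallman}
E_\star\leq E+4\eps_{k+1}\|\mat{A}\|_F^2+2\delta\sqrt{d}\,(1+2\eps_{k+1})\|\mat{A}\|_F .
\end{equation}
Here $\eps_{k+1}$ measures the loss of orthogonality within and between adjacent left blocks, $\delta$ is the deflation tolerance, and $d$ counts the deflated columns. Local orthogonality plays a similar part in the work of Strako\v{s} and Tich\'y \cite{strakos2002} on conjugate gradients.

The proof in \cite{hallman2021} is the only one of which we are aware. It first compares $\|\mat{U}_{(k)}\mat{B}_k\|_F$ with $\|\mat{B}_k\|_F$, estimating the squares and the cross term of each block column separately. It then splits a trace into three parts, each with its own estimate. Related stability results for single-vector bidiagonalization are found in \cite{barlow2013,barlow2005,li2022}, and recent analyses of the symmetric Lanczos process in \cite{chen2026,sinha2026}. Our aim is a shorter route to \eqref{eqn:hallman}, and we use no result from any of these works.

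\subsection{Contributions}
The main contribution is the proof of Theorem \ref{thm:accuracy}, which implies \eqref{eqn:hallman} and uses only the properties of the factors that the original proof uses. It has two steps.
\begin{itemize}
\item Doubling the last block of the bidiagonal factor gives a matrix $\mat{H}$ for which $E=\|\mat{A}\|_F^2-\ip{\mat{H}}{\mat{B}}$ and, apart from deflation, $E_\star=\|\mat{A}\|_F^2-\ip{\mat{UH}}{\mat{UB}}$. No boundary term is left to estimate separately.
\item Multiplication by $\mat{U}$ nearly preserves inner products of block bidiagonal matrices. This is a bilinear version of \cite[Lem.~4.2]{hallman2021}, and rests on Hallman's observation that a block column meets only two adjacent blocks of $\mat{U}$. In our form it can be read off from the definition of $\eps_{k+1}$. The passage from norms to inner products is familiar for restricted isometries \cite[Lem.~2.1]{candes2008}.
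\end{itemize}

A second contribution concerns two norm inequalities that are used without comment in \cite{hallman2021}. We derive them from the recurrence by the Pythagorean theorem, and the same few lines give $E_\star=E$ (Proposition \ref{prop:exact}). For factors computed without rounding this is a complete proof of \eqref{eqn:hallman} by itself, with both correction terms removed. Proposition \ref{prop:inexact} deals with the norm inequalities for inexact factors.

\subsection{Outline}
Section \ref{sec:background} recalls the algorithm and lists the assumptions. Section \ref{sec:accuracy} contains the whole proof of the accuracy theorem. Section \ref{sec:norms} discusses the norm inequalities, and section \ref{sec:conclusions} concludes.

\subsection{Notation}
Matrices and vectors are set in bold. We write $\ip{\mat{X}}{\mat{Y}}=\operatorname{tr}(\mat{X}\ts\mat{Y})$ for the inner product associated with the Frobenius norm $\|\cdot\|_F$, and $\|\cdot\|_2$ for the spectral or Euclidean norm. The $(p,q)$ block of a partitioned matrix $\mat{M}$ is $\mat{M}_{pq}$, and terms involving a block index $0$ are taken to be zero. We exclude the trivial case $\mat{A}=\mat{0}$.

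\section{Background}\label{sec:background}
We first describe how the factors are generated, and then what the analysis assumes about them.

\subsection{Block bidiagonalization with deflation}
Algorithm \ref{alg:ubv} is a condensed form of \texttt{randUBV}, in which $\mat{U}_{(i)}=[\mat{U}_1,\ldots,\mat{U}_i]$ and $\mat{V}_{(i)}=[\mat{V}_1,\ldots,\mat{V}_i]$. The routine $[\mat{Q},\mat{R}]=\texttt{deflQR}(\mat{X},\delta)$ performs a QR factorization, pivoting on the largest remaining column, and halts once every remaining column has norm below $\delta$. The pivoting permutation is undone in $\mat{R}$. In exact arithmetic, therefore,
\begin{equation}\label{eqn:qr}
\mat{Q}\ts\mat{Q}=\mat{I},\qquad \mat{R}=\mat{Q}\ts\mat{X},\qquad \|\mat{X}-\mat{QR}\|_F^2\leq t\delta^2,
\end{equation}
where $t$ is the number of columns dropped.

\begin{algorithm}[ht]
\caption{\texttt{randUBV}, condensed from \cite[Alg.~4.1]{hallman2021}}\label{alg:ubv}
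\begin{algorithmic}[1]
\REQUIRE $\mat{A}\in\R^{m\times n}$, block size $b$, tolerances $\tau$ and $\delta$
\STATE Choose a random $\mat{V}_1\in\R^{n\times b}$ with orthonormal columns; set $\mat{L}_1=\mat{0}$ and $E=\|\mat{A}\|_F^2$
\FOR{$i=1,2,\ldots$}
\STATE $[\mat{U}_i,\mat{R}_i]=\texttt{deflQR}(\mat{AV}_i-\mat{U}_{i-1}\mat{L}_i,\ \delta)$\label{line:left}
\STATE $[\mat{W},\mat{T}]=\texttt{deflQR}\big((\mat{I}-\mat{V}_{(i)}\mat{V}_{(i)}\ts)(\mat{A}\ts\mat{U}_i-\mat{V}_i\mat{R}_i\ts),\ \delta\big)$\label{line:right}
\STATE Pad to $b$ columns: $\mat{V}_{i+1}=[\mat{W},\mat{W}']$ and $\mat{L}_{i+1}=[\mat{T}\ts,\mat{0}]$, where $\mat{W}'$ has random orthonormal columns orthogonal to $\mat{V}_{(i)}$ and $\mat{W}$\label{line:pad}
\STATE $E=E-\|\mat{R}_i\|_F^2-\|\mat{L}_{i+1}\|_F^2$; stop if $E<\tau^2\|\mat{A}\|_F^2$\label{line:stop}
\ENDFOR
\end{algorithmic}
\end{algorithm}

The coefficients form the block upper bidiagonal matrix
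\[
\mat{B}_{k+1}'=
\begin{bmatrix}
\mat{R}_1&\mat{L}_2&&\\
&\ddots&\ddots&\\
&&\mat{R}_k&\mat{L}_{k+1}\\
&&&\mat{R}_{k+1}
\end{bmatrix},
\]
whose first $k$ block rows make up the matrix $\mat{B}_k$ in \eqref{eqn:errors}.

\subsection{Assumptions}
Fix $k$, and abbreviate $\mat{U}=\mat{U}_{(k+1)}$ and $\mat{V}=\mat{V}_{(k+1)}$. The factors need not have been computed exactly. In particular, no orthogonality is required of $\mat{U}$, even within a block.

\begin{definition}[{\cite[Def.~4.1]{hallman2021}}]\label{def:local}
Let $\mat{G}=\mat{U}\ts\mat{U}-\mat{I}$, partitioned according to the blocks of $\mat{U}$. The local loss of orthogonality is
\[
\eps=\eps_{k+1}=\max_{|p-q|\leq 1}\|\mat{G}_{pq}\|_2 .
\]
\end{definition}

Let $d$ be the number of columns deflated from $\mat{U}$. The analysis in \cite{hallman2021} rests on the following properties.
\begin{itemize}
\item[(A1)] $\mat{V}\ts\mat{V}=\mat{I}$.
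\item[(A2)] $\mat{AV}=\mat{U}\mat{B}_{k+1}'+\mat{D}$, where $\|\mat{D}\|_F\leq\delta\sqrt{d}$.
\item[(A3)] $\|\mat{B}_k\|_F\leq\|\mat{A}\|_F$ and $\|\mat{R}_{k+1}\|_F\|\mat{L}_{k+1}\|_F\leq\|\mat{A}\|_F^2$.
\end{itemize}
The first two are the stated hypotheses of \cite[Thm.~4.3]{hallman2021}. The matrix $\mat{D}$ collects what is discarded in line \ref{line:left}, and its bound comes from summing the last part of \eqref{eqn:qr}. The inequalities (A3) are treated there as properties of the algorithm's output: the first is used in the last line of the proof, and the second in \cite[eq.~(4.9)]{hallman2021}. We return to them in section \ref{sec:norms}.

To keep the formulas short, we set
\[
\alpha=\|\mat{A}\|_F,\quad \beta=\|\mat{B}_k\|_F,\quad \rho=\|\mat{R}_{k+1}\|_F,\quad \lambda=\|\mat{L}_{k+1}\|_F,\quad \eta=\delta\sqrt{d}.
\]

\section{Approximation accuracy}\label{sec:accuracy}
For a block upper bidiagonal matrix $\mat{M}$, let $\mat{s}(\mat{M})$ be the vector whose $j$-th entry is $\|\mat{M}_{j-1,j}\|_F+\|\mat{M}_{jj}\|_F$. Each entry is a sum of two terms, so $\|\mat{s}(\mat{M})\|_2^2\leq2\|\mat{M}\|_F^2$.

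\begin{lemma}\label{lemma:inner}
If $\mat{M}$ and $\mat{N}$ are block upper bidiagonal and partitioned like $\mat{B}_{k+1}'$, then
\[
|\ip{\mat{UM}}{\mat{UN}}-\ip{\mat{M}}{\mat{N}}|\leq\eps\,\mat{s}(\mat{M})\ts\mat{s}(\mat{N}).
\]
\end{lemma}

\begin{proof}
The difference equals $\ip{\mat{GM}}{\mat{N}}=\sum_j\sum_{p,q\in\{j-1,j\}}\ip{\mat{G}_{pq}\mat{M}_{qj}}{\mat{N}_{pj}}$. Since $|p-q|\leq1$, each term has magnitude at most $\eps\|\mat{M}_{qj}\|_F\|\mat{N}_{pj}\|_F$.
\end{proof}

It remains to express $E$ and $E_\star$ through such a pair of inner products.

\begin{theorem}\label{thm:accuracy}
Under {\rm(A1)--(A3)}, the quantities in \eqref{eqn:errors} satisfy
\[
|E_\star-E|\leq4\eps_{k+1}\|\mat{A}\|_F^2+2\delta\sqrt{d}\,(1+\eps_{k+1})\|\mat{A}\|_F .
\]
In particular, \eqref{eqn:hallman} holds.
\end{theorem}

\begin{proof}
Form $\mat{B}$ and $\mat{H}$ from $\mat{B}_{k+1}'$ by replacing $\mat{R}_{k+1}$ with $\mat{0}$ and with $2\mat{R}_{k+1}$, respectively. Then $\mat{UB}=\mat{U}_{(k)}\mat{B}_k$ and $\ip{\mat{H}}{\mat{B}}=\beta^2$, while (A2) reads $2\mat{AV}-\mat{UB}=\mat{UH}+2\mat{D}$. By (A1) we have $E_\star=\alpha^2-\ip{2\mat{AV}-\mat{UB}}{\mat{UB}}$, and so
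\begin{align*}
E_\star&=\alpha^2-\ip{\mat{UH}}{\mat{UB}}-2\ip{\mat{D}}{\mat{UB}},\\
E&=\alpha^2-\ip{\mat{H}}{\mat{B}}.
\end{align*}
Subtract and apply Lemma \ref{lemma:inner}, which also gives $\|\mat{UB}\|_F\leq\sqrt{1+2\eps}\,\beta\leq(1+\eps)\beta$. The vectors $\mat{s}(\mat{H})$ and $\mat{s}(\mat{B})$ agree except for their last entries, $\lambda+2\rho$ and $\lambda$. Hence
\begin{equation}\label{eqn:general}
|E_\star-E|\leq\eps\big(\|\mat{s}(\mat{B})\|_2^2+2\rho\lambda\big)+2\eta(1+\eps)\beta .
\end{equation}
By (A3), $\beta\leq\alpha$ and $\|\mat{s}(\mat{B})\|_2^2+2\rho\lambda\leq2\beta^2+2\rho\lambda\leq4\alpha^2$.
\end{proof}

The theorem places no restriction on the size of $\eps$ or $\delta$. Note also that \eqref{eqn:general} depends only on (A1) and (A2).

\section{The norm inequalities}\label{sec:norms}
Section \ref{sec:accuracy} replaces the whole of the argument in \cite{hallman2021}. Here we take up a question that is left aside there, namely why one may rely on (A3).

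\subsection{Exact steps}
Deflation can destroy the orthogonality of $\mat{U}$ without any help from rounding. For example, take $b=1$, $\mat{V}_1=\mat{e}_1$, $0<\delta<1$, and
\[
\mat{A}=\begin{bmatrix}1&3\delta/4\\0&\delta\end{bmatrix}.
\]
Line \ref{line:right} deflates in the first iteration, so $\mat{L}_2=0$ and $\mat{V}_2=\pm\mat{e}_2$. This leads to $|\mat{U}_1\ts\mat{U}_2|=3/5$, however small $\delta$ is. Thus (A3) cannot be deduced from orthonormality of $\mat{U}$.

We use instead the fact that each block of coefficients comes from an orthogonal projection of the current residual. The same mechanism gives conservation of energy in matching pursuit \cite{mallat1993}. It also underlies the interpretation of modified Gram--Schmidt as a Householder factorization \cite{bjorck1992}, which is applied to bidiagonalization in \cite{barlow2013,barlow2005}.

\begin{proposition}\label{prop:exact}
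Suppose that {\rm(A1)} holds and that lines \ref{line:left}--\ref{line:pad} of Algorithm \ref{alg:ubv} are carried out exactly, with any deflation tolerance. Then {\rm(A3)} holds, and $E_\star=E$.
\end{proposition}

\begin{proof}
In line \ref{line:right}, \eqref{eqn:qr} and $\mat{W}\ts\mat{V}_{(i)}=\mat{0}$ give $\mat{T}\ts=\mat{U}_i\ts\mat{AW}$. So, for every $i$, each column of $\mat{U}_{i-1}\mat{L}_i$ is either zero or the orthogonal projection of the matching column of $\mat{AV}_i$ onto the range of $\mat{U}_{i-1}$. Likewise, $\mat{U}_i\mat{R}_i$ is the orthogonal projection of $\mat{X}_i=\mat{AV}_i-\mat{U}_{i-1}\mat{L}_i$ onto the range of $\mat{U}_i$. The Pythagorean theorem yields
\begin{equation}\label{eqn:pythagoras}
\|\mat{AV}_i\|_F^2=\|\mat{L}_i\|_F^2+\|\mat{X}_i\|_F^2
=\|\mat{L}_i\|_F^2+\|\mat{R}_i\|_F^2+\|\mat{X}_i-\mat{U}_i\mat{R}_i\|_F^2 .
\end{equation}
Summing the second form for $i\leq k$ and the first for $i=k+1$, we obtain $\|\mat{AV}\|_F^2=\beta^2+\|\mat{AV}-\mat{U}_{(k)}\mat{B}_k\|_F^2$. By (A1), adding $\|\mat{A}(\mat{I}-\mat{VV}\ts)\|_F^2$ to both sides turns this into $\alpha^2=\beta^2+E_\star$. Therefore $E_\star=E$ and $\beta\leq\alpha$. Finally, \eqref{eqn:pythagoras} with $i=k+1$ gives $2\rho\lambda\leq\lambda^2+\rho^2\leq\alpha^2$.
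\end{proof}

\subsection{Inexact steps}
Now allow arbitrary errors in the factors, subject only to (A1) and (A2). The first inequality in (A3) says that $E\geq0$. The test in line \ref{line:stop} guarantees this whenever the algorithm goes on to produce $\mat{U}_{k+1}$, and at termination it can be checked by inspection. (As in \cite{hallman2021}, we disregard rounding in the update of $E$.) The second inequality turns out to be unnecessary whenever \eqref{eqn:hallman} is informative.

\begin{proposition}\label{prop:inexact}
Suppose that {\rm(A1)} and {\rm(A2)} hold, that $E\geq0$, and that $4\eps\alpha+\eta\leq\alpha$. Then \eqref{eqn:hallman} holds.
\end{proposition}

\begin{proof}
The last hypothesis gives $\eps\leq1/4$ and $\alpha+\eta\leq2(1-2\eps)\alpha$. By Lemma \ref{lemma:inner} with $\mat{M}=\mat{N}=\mat{B}_{k+1}'$ and by (A2),
\[
(1-2\eps)\rho^2\leq\|\mat{U}\mat{B}_{k+1}'\|_F^2\leq(\alpha+\eta)^2,
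\]
so $\rho^2\leq2\alpha(\alpha+\eta)$. The last entry of $\mat{s}(\mat{B})$ is $\lambda$, and hence
\[
\|\mat{s}(\mat{B})\|_2^2+2\rho\lambda\leq2\beta^2-\lambda^2+2\rho\lambda\leq2\beta^2+\rho^2\leq4\alpha^2+2\alpha\eta .
\]
Substituting this and $\beta\leq\alpha$ into \eqref{eqn:general} gives \eqref{eqn:hallman}.
\end{proof}

If $E\geq0$ and $4\eps\alpha+\eta>\alpha$, then the right-hand side of \eqref{eqn:hallman} exceeds $\|\mat{A}\|_F^2$, the squared error of the zero approximation. In that range any proof needs some further information about the factors, such as (A3). To see this, take $b=k=1$, $m=n=2$, $\mat{V}=\mat{I}$, and
\[
\mat{A}=[\mat{0},\,-\mat{e}_1],\qquad
\mat{U}_1=\mat{U}_2=\frac{\mat{e}_1}{\sqrt2},\qquad
\mat{B}_2'=\begin{bmatrix}0&1\\0&-1-\sqrt2\end{bmatrix}.
\]
No accurate run would produce these factors, but they satisfy (A1) and (A2) with $d=0$, $E=0$, and $\eps=1/2$. The right-hand side of \eqref{eqn:hallman} is $2$, whereas $E_\star=(1+1/\sqrt2)^2>2$.

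\section{Conclusions}\label{sec:conclusions}
We have shown that the accuracy theorem for \texttt{randUBV} follows from comparing $\ip{\mat{UH}}{\mat{UB}}$ with $\ip{\mat{H}}{\mat{B}}$, where $\mat{H}$ is the bidiagonal factor with its last block doubled. The comparison bounds the error of the estimate in both directions.

Proposition \ref{prop:exact} shows in addition that neither deflation nor the loss of orthogonality it causes makes the estimate inaccurate by itself. This suggests that a floating-point bound might be obtained from the rounding errors of the individual projections alone, with no reference to $\delta$ or to the products $\mat{U}_{i-1}\ts\mat{U}_i$. We have not carried out that analysis.

\end{document}
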